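# Input Allocative Efficiency: Corrected Limit Theorems with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simar and Wilson (2019) state a limit law, moment expansions and central limit theorems (CLTs) for data envelopment analysis (DEA) and free-disposal hull (FDH) estimators of input allocative efficiency. These results cannot be proved as printed, because an example satisfies all of their hypotheses and makes both estimators inconsistent. This paper proves a corrected version for two or more inputs. It requires a rectangular range of input mixes and outputs, a bounded density of prices and outputs, interior cost-minimizing mixes, and a strictly monotone, curved frontier. The proof uses no earlier asymptotic result on DEA or FDH. One coupling of samples of different sizes gives both the limit law and the bias, and the Efron–Stein inequality gives the covariance. Under these conditions the stated DEA rates for allocative efficiency and the subsample CLTs hold, whereas the stated FDH bias expansion and full-sample FDH CLT are false.

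**Keywords:** allocative efficiency, DEA, FDH, coupling, central limit theorem.

## 1 Introduction

Input allocative efficiency is the ratio of cost efficiency to technical efficiency. It is usually estimated by replacing the production set with the FDH or DEA hull of a sample. The main results of Simar and Wilson (2019), hereafter SW, concern this estimator. Their Theorem 3.1 gives its limit law, bias, variance and covariance, and their Theorem 3.2 deduces CLTs for its mean.

The proof in SW, the only one known to the author, draws on several earlier papers. It takes limit laws from Kneip et al. (2008) and Daouia et al. (2017), and moment expansions from Kneip et al. (2015, 2018). It then treats cost as a single input and discards the error in estimated cost as being of smaller order. That step needs the density of cost and outputs to be positive at the cost frontier, which the hypotheses do not ensure. In the model used below, the two DEA errors have the same order.

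**This paper does not prove the theorems of SW as printed, since they are false.** It proves a corrected version under conditions on the support, the prices and the curvature of the frontier, and it lists every difference between the two statements.

The proof treats both estimators and both efficiency problems together, in three steps.

1. Only observations near one frontier point determine an estimate. For DEA this follows from a midpoint argument.
2. Near that point, a sample of size $n'\in[n,2n]$ is, with high probability, an exact affine image of a sample of size $n$. The normalized laws and biases are therefore Cauchy sequences, and no limiting object has to be constructed.
3. A new observation rarely changes an estimate, and changes only nearby estimates. This bounds the covariance.

Several ingredients are borrowed. Bounding a DEA error through occupied cells is due to Kneip et al. (1998), and the empty-region calculation for FDH appears in Park et al. (2000). Parabolic rescaling is used by Jeong and Park (2006), Kneip et al. (2008) and Calka and Yukich (2014). Reitzner (2003) applies the Efron–Stein inequality to random convex hulls. The exchangeability count in the third step is familiar from Efron (1965) and Gärtner and Welzl (2001). The passage from moments to a CLT by jackknifing and subsampling is that of Kneip et al. (2015).

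Section 2 gives the model and Section 3 the theorems. Section 4 presents the counterexamples, and Section 5 concludes. All proofs are in Appendix A.

## 2 The Statistical Model

Write $z=(x,y)$ for $p$ inputs and $q\ge1$ outputs, and put $d=p+q$ and $m=d-1$. For a production set $\Psi\subset\mathbb R^d_+$ and input prices $w$, define

$$\theta(z)=\inf\{t:(tx,y)\in\Psi\},\qquad \mathcal C_{\min}(y,w)=\min\{w\cdot\tilde x:(\tilde x,y)\in\Psi\}.$$

Input allocative efficiency is

$$A(z,w)=\frac{\mathcal C_{\min}(y,w)}{\theta(z)\,w\cdot x}.\tag{2.1}$$

Throughout, $p\ge2$. If $p=1$, then $A$ and its estimators equal 1.

The *mix* of $x$ is $(x_1,\dots,x_{p-1})/\|x\|_1$. The *position* $v(z)\in\mathbb R^m$ consists of the mix followed by $y$. The *depth* is $h(z)=1/\theta(z)-1$, which is zero on the frontier.

The observations $(Z_i,W_i)$ are independent copies of $(Z,W)$, where $Z=(X,Y)$.

**Assumption 2.1.** *$\Psi$ is closed and freely disposable. $Z$ has a density $f$ that is $C^1$ on its compact support $\mathcal D\subset\Psi$. The set $\mathcal D^*=\{(\theta(z)x,y):z\in\mathcal D\}$ lies in $\mathcal D$, and $f>0$ on $\mathcal D^*$. On $\mathcal D$, the function $\theta$ is $C^2$ (FDH) or $C^3$ (DEA), and none of its first partial derivatives vanishes. $W$ has compact support in $\mathbb R^p_{++}$.*

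These conditions come from SW, who formally impose the condition on first derivatives only for FDH. The next three are additions.

**Assumption 2.2.** *All inputs are positive on $\mathcal D$, and $K=v(\mathcal D)$ is a product of $m$ nondegenerate compact intervals. For some $h_0>0$, $\mathcal D$ contains every $z$ with $v(z)\in K$ and $0\le h(z)\le h_0$.*

**Assumption 2.3.** *$(Y,W)$ has a bounded density. For each $(y,w)$ in its support, minimum cost is attained at a point $x_*(y,w)$ whose mix coordinates are interior to the corresponding intervals of $K$.*

**Assumption 2.4.** *There is a constant $c_0>0$ with the following property. In the FDH case,*

$$w\cdot x-\mathcal C_{\min}(y,w)\ge c_0|x-x_*(y,w)|^2$$

*for $(x,y)\in\mathcal D^*$ and $(y,w)$ in the support of $(Y,W)$. In the DEA case, $\Psi$ is convex and*

$$h\big((z+\tilde z)/2\big)\ge c_0|z-\tilde z|^2\qquad(z,\tilde z\in\mathcal D^*).$$

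SW assume that the support of quantities and prices is a product. This is allowed here but not required.

For DEA they also assume that $\mathcal D$ is almost strictly convex, and Assumption 2.2 replaces this condition. Some change is unavoidable. At an output vector maximizing $y_1$, almost strict convexity permits only one mix, since otherwise a midpoint would be interior to $\mathcal D$. A smooth frontier point with positive inputs minimizes cost for only one price direction. A product support therefore forces some cost minimizers out of $\mathcal D$.

**Example 2.1.** Let $\Psi=\{z\in\mathbb R^3_+:y\le(x_1x_2)^{1/4}\}$. Let the mix, output, depth and prices be independent and uniform on $[1/4,3/4]$, $[1,2]$, $[0,1]$ and $[1,2]^2$. The optimal mix is $w_2/(w_1+w_2)\in[1/3,2/3]$, and the production function has a negative definite Hessian. Assumptions 2.1–2.4 hold for both estimators. The FDH hypotheses of SW also hold, once an independent uniform output price is added.

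## 3 Estimation and Inference

### 3.1 Limit Law and Moments

For a finite set $S$, let $\widehat\Psi(S)$ be its free-disposal hull (FDH) or the convex hull of that set (DEA). Let $\widehat A(z,w\mid S)$ be (2.1) with $\widehat\Psi(S)$ in place of $\Psi$, and set it to 1 when undefined. With $S_n=\{Z_1,\dots,Z_n\}$, put

$$A_i=A(Z_i,W_i),\qquad \widehat A_i=\widehat A(Z_i,W_i\mid S_n),\qquad \Delta_i=\widehat A_i-A_i.$$

Both $A_i$ and $\widehat A_i$ lie in $(0,1]$. Let $\kappa_c=2/(p+2q+1)$ and define the following rates.

| | $\kappa$ | $\zeta$ | $R_n$ |
|---|---|---|---|
| FDH | $1/d$ | $2/d$ | $(\log n/n)^{\kappa_c}$ |
| DEA | $2/(d+1)$ | $3/(d+1)$ | $n^{-\zeta}(\log n)^{1+\zeta}$ |

For FDH, $\kappa<\kappa_c<\zeta$. Thus $R_n=o(n^{-\kappa})$ in both cases.

**Theorem 3.1.** *Let $p\ge2$ and let Assumptions 2.1–2.4 hold.*

*(i) If $z\in\mathcal D$, $v(z)$ is interior to $K$, and $(y,w)$ is in the support of $(Y,W)$, then*

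$$n^\kappa\big(\widehat A(z,w\mid S_n)-A(z,w)\big)$$

*converges in law to a distribution with no atoms and finite variance.*

*(ii) For a finite constant $D_1$,*

$$E\Delta_1=D_1n^{-\kappa}+O(R_n).\tag{3.1}$$

*For FDH, $D_1<0$, and $E\Delta_1-D_1n^{-\kappa}\ge cn^{-\kappa_c}$ for some $c>0$ and all large $n$.*

*(iii) The second moments satisfy*

$$\operatorname{Var}\Delta_1\le E\Delta_1^2=O\big((\log n/n)^{\zeta}\big),\tag{3.2}$$

$$|\operatorname{Cov}(\Delta_1,\Delta_2)|=O\big((\log n/n)^{1+\kappa}\big)=o(1/n).\tag{3.3}$$

### 3.2 Inference about the Mean

Let $\mu=EA_1$, $\sigma^2=\operatorname{Var}A_1$ and $\widehat\mu_k=k^{-1}\sum_{i\le k}\widehat A_i$. Each $\widehat A_i$ uses all $n$ observations.

Split the sample, independently of the data, into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\widehat\mu^{(1)}$ and $\widehat\mu^{(2)}$ be the mean scores computed within the parts. The jackknife estimate $\widehat B$ is the average, over any number of such splits, of

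$$\frac{(\widehat\mu^{(1)}+\widehat\mu^{(2)})/2-\widehat\mu_n}{2^\kappa-1}.\tag{3.4}$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1 there are constants $\xi_n=O(R_n)$ such that, whenever $k=k_n\le n$ tends to infinity,*

$$\sqrt k\,\big(\widehat\mu_k-\widehat B-\mu+\xi_n\big)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2).\tag{3.5}$$

*The term $\xi_n$ can be omitted for $k=\lfloor n^{2\kappa}\rfloor$ with either estimator, and for $k=n$ with DEA when $d\le4$. Moreover, $n^{-1}\sum_i(\widehat A_i-\widehat\mu_n)^2\to\sigma^2$ in probability.*

Apart from the hypotheses, these theorems differ from those of SW as follows.

- Part (i) excludes positions on the boundary of $K$. At a maximal output, for instance, the hull almost surely contains no feasible input.
- For DEA, no sign is asserted for $D_1$, whereas SW assert $D_1>0$. The remainder and variance bounds equal theirs, including logarithms. The covariance exponent improves from $1+\kappa/2$ to $1+\kappa$.
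- For FDH, the variance bound, covariance bound and subsample CLT equal theirs. Their sign of $D_1$, their remainder and their full-sample CLT are false.
- The variance estimator includes the factor $1/n$ missing from SW (3.32).

## 4 Counterexamples

The first result rules out any proof of the printed theorems.

**Proposition 4.1.** *For $p=2$ and $q=1$ there is a model satisfying all hypotheses of Theorems 3.1 and 3.2 of SW, for both estimators, in which $\Delta_i\ge1/10$ and $\widehat\mu_k-\widehat B-\mu\ge1/10$ almost surely, for all $n\ge2$ and $i,k\le n$.*

In that model the cost minimizers lie outside the support. For FDH, bringing them inside is not enough.

**Proposition 4.2.** *For FDH under Assumptions 2.1–2.4 with $p\ge2$, the expansion SW (3.24) fails for every real constant $D_1$. If $p=2$ and $q=1$, as in Example 2.1, then $\sqrt n(\widehat\mu_n-\widehat B-\mu)$ is not bounded in probability, so SW (3.30) fails too.*

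Some restriction on the shape of the support is also needed.

**Proposition 4.3.** *For $p=2$ and $q=3$ there is a model in which the FDH hypotheses of SW hold, cost minimizers have interior mixes and the FDH condition in Assumption 2.4 holds, but outputs range over a ball and $E\Delta_1^2\ge cn^{-1/3}$. Hence (3.2) fails.*

## 5 Conclusions

Under Assumptions 2.1–2.4, the limit theory for input allocative efficiency follows from localization, one coupling and one variance inequality. Subsample intervals for the mean are then justified for both estimators, and full-sample intervals are justified for DEA when $p+q\le4$. The added assumptions are sufficient, and are not claimed to be the weakest possible.

## A Technical Details

### A.1 Preliminaries

Below, $n$ is large. The positive constants $c,C$ depend only on the model and may change from line to line. Three standard facts are used.

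**(F1)** The restriction of $n$ independent, identically distributed draws to a set of probability $\pi$ is within total variation distance $n\pi^2$ of the Poisson process with the same intensity (Le Cam, 1960). The distance between two Poisson processes is at most the $L^1$ distance between their intensities.

**(F2)** If $G$ is a bounded symmetric function of a set $S$ of $k$ such draws, and $S'$ replaces one draw by an independent copy, then $\operatorname{Var}G(S)\le\frac k2E(G(S)-G(S'))^2$ (Efron and Stein, 1981).

**(F3)** Let $a>0$. In a complete metric space, suppose $\operatorname{dist}(u_n,u_{n'})\le Cn^{-a}(\log n)^b$ whenever $n\le n'\le2n$. Then $u_n$ converges, with error $O(n^{-a}(\log n)^b)$. This follows by summing along $n,2n,4n,\dots$.

*Coordinates.* The set $\Gamma=\{z:x>0,\ v(z)\in K\}$ is convex. By homogeneity, $h$ is as smooth on $\Gamma$ as $\theta$ is on $\mathcal D$. Each point of $\Gamma$ has the form $((1+h)g(v),y)$, where the frontier input $g$ is equally smooth. Hence $(v(Z),h(Z))$ has a bounded density. After decreasing $h_0$, this density is bounded away from zero on $K\times[0,h_0]$.

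The partial derivatives of $h$ are positive in inputs and negative in outputs. On compact convex subsets of $\Gamma$ it follows that

$$h(\tilde z)-h(z)\ge c|\tilde z-z|\qquad\text{if }\tilde x\ge x,\ \tilde y\le y.\tag{A.1}$$

*Two problems of the same form.* A *query* is a pair $\omega=(z,w)$ with $z\in\mathcal D$ and $(y,w)$ in the support of $(Y,W)$. It defines two problems, each with a *target* $z_0=(x_0,y)\in\mathcal D^*$ and an objective $\varphi$:

$$\begin{aligned}
\text{technical:}&\quad x_0=\theta(z)x,&&\varphi(\tilde x)=\max_k\tilde x_k/x_{0k}-1;\\
\text{cost:}&\quad x_0=x_*(y,w),&&\varphi(\tilde x)=(w\cdot\tilde x)/(w\cdot x_0)-1.
\end{aligned}$$

Assumption 2.4 makes the cost target unique. For data $S=\{(x^j,y^j)\}$, let

$$\varepsilon(S)=\min\Big\{\varphi\Big(\sum_j\lambda_jx^j\Big):\sum_j\lambda_jy^j\ge y\Big\},$$

where $\lambda$ ranges over coordinate unit vectors (FDH) or probability vectors (DEA). A data point is *active* if some optimal $\lambda$ gives it positive weight.

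The two values $\varepsilon_\theta,\varepsilon_c\ge0$ are the relative errors in $\theta$ and $\mathcal C_{\min}$. They are bounded by $C$ if $z\in S$. When they are finite,

$$\widehat A-A=A\,\frac{\varepsilon_c-\varepsilon_\theta}{1+\varepsilon_\theta}=A(\varepsilon_c-\varepsilon_\theta)+O(\varepsilon_c^2+\varepsilon_\theta^2).\tag{A.2}$$

Write $v_0=v(z_0)$, and $V_0$ for its value at the random query $(Z,W)$. Then $V_0$ has a bounded density. This is clear for the technical problem. For cost, the first-order condition makes $w$ proportional to $\nabla_xh(z_0)$. The pair consisting of the mix of $W$ and $Y$ therefore equals $\Lambda(V_0)$ for a Lipschitz map $\Lambda:K\to\mathbb R^m$. That pair has a bounded density, so

$$P(V_0\in J)\le C\operatorname{vol}\Lambda(J)\le C\operatorname{vol}J.$$

*Scales.* Give each position coordinate an exponent $\alpha_k$ as in the table, and put $N=1+\sum_k\alpha_k$ and $\alpha=\min_k\alpha_k$.

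| Problem | Mix coordinates | Output coordinates | $1/N$ |
|---|---|---|---|
| FDH, technical | $1$ | $1$ | $\kappa$ |
| FDH, cost | $1/2$ | $1$ | $\kappa_c$ |
| DEA, either | $1/2$ | $1/2$ | $\kappa$ |

Let $\rho=(L\log n/n)^{1/N}$, where $L$ is a large constant. Except for FDH cost, $\rho^{1+\alpha}=(L\log n/n)^\zeta$.

Let $\ell_k(v)$ be the distance from $v_k$ to the nearer end of its interval, and put

$$a(v,s)=s\prod_{k=1}^m\min\{s^{\alpha_k},\ell_k(v)\}.$$

Let $r(v)$ be the least $s\le1$ with $a(v,s)\ge\rho^N$, or 1 if there is none. Then $r(v)\ge\rho$, with equality when $\ell_k(v)\ge\rho^{\alpha_k}$ for all $k$.

### A.2 Three Lemmas

**Lemma A.1 (localization).** *Fix a query and one of its problems, and put $r=r(v_0)$. Let $S$ consist of between $n/2$ and $2n$ independent draws from $f$, possibly with $z$ appended. Assume $h(z)>0$ if $z$ is appended, and $r<1$ if it is not. With probability at least $1-Cn^{-4}$, we have $\varepsilon(S)\le Cr$ and every active point $\tilde z$ satisfies*

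$$h(\tilde z)\le Cr,\qquad|v_k(\tilde z)-v_{0k}|\le Cr^{\alpha_k}\quad(k\le m).\tag{A.3}$$

**Proof.** The case $r=1$ follows from compactness, so let $r<1$. For $v\in K$, consider the $2^m$ cells

$$\big\{\tilde z:\ 0\le h(\tilde z)\le r,\ \ 0\le\pm(v_k(\tilde z)-v_k)\le\min\{r^{\alpha_k},\ell_k(v)\}\ \text{ for all }k\big\},$$

one for each choice of signs. Each has probability at least $ca(v,r)$. If $a(v,r)\ge c\rho^N$, all are occupied except with probability $2^mn^{-cL}$. Choose $L$ so that this is at most $Cn^{-5}$.

*FDH.* An observation in the all-plus cell at $v_0$ has outputs at least $y$. Its objective is at most $Cr$. Indeed, $\varphi\circ g$ is Lipschitz and vanishes at $v_0$, and for cost it is $C^2$ with zero mix derivatives at $v_0$. Hence $\varepsilon\le Cr$.

It remains to show that, for bounded $s$,

$$\tilde z\in\mathcal D,\ \ \tilde y\ge y,\ \ \varphi(\tilde x)\le s\quad\Longrightarrow\quad\text{(A.3) with $s$ in place of $r$}.\tag{A.4}$$

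For the technical problem, apply (A.1) to $\tilde z$ and $((1+s)x_0,y)$, which has depth $s$.

For cost, put $\bar h=h(\tilde x,y)$, so that $\bar h\ge h(\tilde z)+c|\tilde y-y|$ by (A.1). The frontier input $\tilde x/(1+\bar h)$ costs at least $w\cdot x_0$, which gives $\bar h\le s$. It costs at most $(1+s)w\cdot x_0$, so Assumption 2.4 places it within $C\sqrt s$ of $x_0$. This proves (A.4).

*DEA.* Suppose all cells at $v$ are occupied, and choose one observation from each. The affine map sending $\tilde z$ to the vector with entries $\tilde x_k-v_k\sum_l\tilde x_l$ for $k<p$, followed by $\tilde y_k-v_{p-1+k}$ for $k\le q$, sends these observations to all $2^m$ closed orthants. No hyperplane strictly separates their images from the origin. Thus some convex combination of the observations has position $v$.

The chosen points are within $C\sqrt r$ of each other and have depth at most $r$. By Taylor's theorem, the combination has depth at most $C_1r$ for a constant $C_1$. Free disposal gives

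$$v(\tilde z)=v,\quad h(\tilde z)\ge C_1r\quad\Longrightarrow\quad\tilde z\in\widehat\Psi(S).\tag{A.5}$$

Taking $v=v_0$ yields $\varepsilon\le C_1r$. Also, $\varepsilon>0$ almost surely. Indeed, the least depth $\eta$ in $S$ is positive, and dividing all inputs by $1+\eta$ keeps the data in the convex set $\Psi$, so $\varepsilon\ge\eta$.

Now let $\tilde z$ have weight $\lambda>0$ in an optimal combination $\bar z$, and put $z^\dagger=(z_0+\tilde z)/2$. Then $z^\dagger\notin\widehat\Psi(S)$. Otherwise $(\bar z+\lambda z_0)/(1+\lambda)$, a convex combination of $z^\dagger$ and the other data, would be feasible with objective at most $\varepsilon/(1+\lambda)<\varepsilon$.

For any data point $\tilde z$, each coordinate of $v(z^\dagger)$ is a weighted mean of those of $v_0$ and $v(\tilde z)$, with weight at least $c$ on $v_0$. Hence $\ell_k(v(z^\dagger))\ge c\ell_k(v_0)$, and so $a(v(z^\dagger),r)\ge c\rho^N$. Condition on each data point in turn and apply (A.5) using the remaining draws. A union bound shows that, except with probability $Cn^{-4}$, every active point has $h(z^\dagger)<C_1r$.

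Finally, apply Assumption 2.4 to $z_0$ and the frontier projection of $\tilde z$, and then use (A.1). This gives

$$h(z^\dagger)\ge c\big(|v(\tilde z)-v_0|^2+h(\tilde z)\big),$$

and (A.3) follows. ∎

The next lemma accounts for targets near the boundary of $K$.

**Lemma A.2 (boundary).** *Let $V\in K$ have a bounded density and put $r=r(V)$. Then*

$$E[r;\,r>\rho]\le C\rho^{1+\alpha},\qquad Er\le C\rho,\qquad Er^2\le C\rho^{1+\alpha}.\tag{A.6}$$

*For $\tilde v\in K$, let $\chi$ indicate that $|V_k-\tilde v_k|\le Cr^{\alpha_k}$ for all $k$, with the constant of (A.3). Uniformly in $\tilde v$,*

$$E[r\chi;\,r=\rho]\le C\rho^N,\qquad E[r\chi;\,r>\rho]\le C\rho^{N-1/4}.\tag{A.7}$$

**Proof.** Let $\rho\le s<1$, and let $J$ be a rectangle with sides at most $Cs^{\alpha_k}$. If $r(v)>s$, then

$$\prod_k\min\{1,\ell_k(v)/s^{\alpha_k}\}<(\rho/s)^N.$$

The product raised to the power $-1+1/(4N)$ has integral at most $Cs^{N-1}$ over $J\cap K$. Markov's inequality gives

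$$P(V\in J,\ r>s)\le Cs^{N-1}(\rho/s)^{N-1/4}.\tag{A.8}$$

The event $r>s$ forces $\ell_k(V)<s^{\alpha_k}$ for some $k$. That region is covered by $Cs^{\alpha-N+1}$ such rectangles, so $P(r>s)\le Cs^\alpha(\rho/s)^{N-1/4}$.

Sum $2sP(r>s)$ over $s=2^j\rho<1$. Since $m\ge2$, we have $N-1-\alpha\ge1/2$, and the sum is at most $C\rho^{1+\alpha}$. This proves (A.6), as $r\le1$.

The first bound in (A.7) follows from the bounded density. For the second, (A.8) shows that the range $s<r\le2s$ contributes at most $C\rho^{N-1/4}s^{1/4}$. Sum over the same values of $s$. ∎

**Lemma A.3 (change of sample size).** *Consider any problem except FDH cost. There is a constant $C_0$ such that, if $\min_k\ell_k(v_0)\ge C_0\rho^\alpha$ and $n\le n'\le2n$, samples of sizes $n$ and $n'$ can be coupled so that*

$$P\big(n^\kappa\varepsilon(S_n)\ne(n')^\kappa\varepsilon(S_{n'})\big)\le C\rho^\alpha\log n.$$

*The same holds with $z$ appended to both samples if $h(z)\ge C_0\rho$. For a fixed query as in Theorem 3.1(i) and large $n$, one coupling serves both DEA problems.*

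**Proof.** Here all $\alpha_k$ equal $\alpha$, and $N=1+m\alpha=1/\kappa$. Take $C_0\ge2$, so that $r(v_0)=\rho$.

Write points as $z_0+\tau+t(x_0,0)$ with $\nabla h(z_0)\cdot\tau=0$. Put $\gamma=(n/n')^\kappa\in[1/2,1]$ and define

$$M(\tau,t)=(\gamma^\alpha\tau,\gamma t),\qquad U=\{|\tau|\le C_2\rho^\alpha,\ |t|\le C_2\rho\}.$$

The affine map $M$ has determinant $n/n'$.

Since $h(\tilde z)=t+O(|\tilde z-z_0|^2)$, Lemma A.1 allows $C_2$ to be chosen so that all active points of both samples lie in $MU\subset U$, except with probability $Cn^{-4}$. Choose $C_0$ so large that $U\subset\Gamma$ and $h<C_0\rho$ on $U$. An appended $z$ then lies outside $U$.

*The samples.* On $U$, Taylor's theorem gives $h=t+H(\tau)+O(\rho^{1+\alpha})$, where $H=0$ for FDH and $H$ is a quadratic form for DEA. Let $f_0=f(z_0)1\{t+H(\tau)\ge0\}$, so that $f_0\circ M=f_0$.

The set $U$ has volume $O(\rho^N)$. Outside a subset of volume $O(\rho^{N+\alpha})$, we have $|f-f_0|\le C\rho^\alpha$ on $U$. Therefore

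$$n\int_U|f-f\circ M|\le3n\int_U|f-f_0|\le C\rho^\alpha\log n.$$

On $U$, the point sets $S_n$ and $M^{-1}S_{n'}$ have intensities $nf$ and $nf\circ M$. By (F1), they can be coupled so that

$$S_{n'}\cap MU=M(S_n\cap U)\tag{A.9}$$

except with probability $C\rho^\alpha\log n$.

*The programs.* For FDH put $\varepsilon^\circ=\varepsilon$. For DEA let $\varepsilon^\circ(S)$ be the value without slack, namely

$$\min\{t:((1+t)x_0,y)\in\operatorname{conv}S\}\quad\text{or}\quad\min\{\varphi(\tilde x):(\tilde x,y)\in\operatorname{conv}S\}$$

for the technical or cost problem, respectively.

In every case $\varepsilon^\circ(MS)=\gamma\varepsilon^\circ(S)$. For FDH, $M$ is a dilation about $z_0$. For DEA, $M$ preserves both the line $\tau=0$ and the plane $\tilde y=y$, and the first-order condition makes the cost objective equal to $t$ on that plane.

It remains to exclude slack for DEA. Obtain $z_0^k$ from $z_0$ by raising coordinate $k$ by $C_3\rho$ if it is an input, or lowering it by $C_3\rho$ if it is an output. For large $C_3$, (A.1) gives $h(z_0^k)\ge C_1\rho$. Also $r(v(z_0^k))=\rho$. By (A.5), all $d$ of these points lie in $\widehat\Psi$, except with probability $Cn^{-4}$.

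Suppose an optimal combination had slack in coordinate $k$. This means an output above its required level or, in the technical problem, an input below $(1+\varepsilon)x_{0k}$. Since $\varepsilon>0$, mixing in a small amount of $z_0^k$ would preserve feasibility and lower the objective. Hence there is no slack.

Thus $\varepsilon(S_n)=\varepsilon^\circ(S_n\cap U)$ and $\varepsilon(S_{n'})=\varepsilon^\circ(S_{n'}\cap MU)$, except with probability $Cn^{-4}$. Together with (A.9), this gives $\varepsilon(S_{n'})=\gamma\varepsilon(S_n)$.

For the last assertion, equal targets can use the same $U$ and $M$. Distinct targets have disjoint windows for large $n$. In that case apply (F1) to their union, using the appropriate map on each window. ∎

### A.3 Proof of Theorem 3.1

*Limit law.* Truncate the errors computed from $S_n$ at 1, and set

$$T_n=n^\kappa A(\varepsilon_c-\varepsilon_\theta)\quad\text{(DEA)},\qquad T_n=-n^\kappa A\varepsilon_\theta\quad\text{(FDH)}.$$

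By (A.2) and Lemma A.1, $n^\kappa(\widehat A-A)-T_n\to0$ in probability. For FDH this uses $\kappa_c>\kappa$.

By Lemma A.3 and (F3), the laws of $T_n$ converge in total variation to a law $Q$. Lemmas A.1 and A.3 also give

$$|ET_n^2-ET_{n'}^2|\le C(n^\kappa\rho)^2\rho^\alpha\log n+Cn^{2\kappa-4}\qquad(n\le n'\le2n).$$

By (F3) the second moments are bounded, so $Q$ has finite variance.

Because convergence is in total variation, $Q$ has no atoms provided $P(T_n=u)\to0$ for each $u$. For FDH, $\varepsilon_\theta$ equals one of the continuously distributed variables $\varphi(X_j)$ with probability tending to one, which suffices.

For DEA, both errors equal their values $\varepsilon^\circ(S_n)$ with probability tending to one. These are linear programs in $\lambda\ge0$. In the coordinates $(\tau,t)$ at the technical target, the technical program minimizes $\sum\lambda_jt_j$ subject to $\sum\lambda_j\tau_j=0$ and $\sum\lambda_j=1$. The cost program has $q+1$ equality constraints.

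Take basic optimal solutions, with supports $I_\theta$ and $I_c$. Their weights are uniquely determined by their supports and the constraints. Almost surely the origin is outside the affine hull of any $m$ of the $\tau_j$, so

$$|I_\theta|=d>q+1\ge|I_c|.$$

Fix such a pair of index sets and choose $j\in I_\theta\setminus I_c$. Varying $t_j$ alone changes the value belonging to $I_\theta$ at rate $\lambda_j>0$ and leaves the value belonging to $I_c$ unchanged. By Fubini's theorem, their difference equals a given constant with probability zero. There are finitely many pairs of index sets, and (i) follows.

*Variance.* Conditionally on $(Z_1,W_1)$, Lemma A.1 applies with $n-1$ draws and the query point appended. With (A.6), it gives

$$E\varepsilon_\theta^2+E\varepsilon_c^2\le C(\log n/n)^\zeta.\tag{A.10}$$

For FDH cost, note here that its function $r$ is pointwise at most the technical function $r$, to which (A.6) applies with $V$ the cost target. Since $|\Delta_1|\le\varepsilon_c+\varepsilon_\theta$, (3.2) follows.

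*Bias.* For either problem let $b_n=E[A(Z,W)\,\varepsilon(S_n\cup\{Z\})]$, with the query independent of $S_n$. By (A.2) and (A.10),

$$E\Delta_1=b^c_{n-1}-b^\theta_{n-1}+O\big((\log n/n)^\zeta\big).\tag{A.11}$$

Consider any problem except FDH cost, and let $n\le n'\le2n$. Queries not covered by Lemma A.3 have probability $O(\rho^\alpha)$. By Lemma A.1 and (A.6), they contribute $O(\rho^{1+\alpha})$ to $b_n$ and $b_{n'}$. For the other queries, use the coupling together with the bound $\varepsilon\le C\rho$ of Lemma A.1. This yields

$$|n^\kappa b_n-(n')^\kappa b_{n'}|\le Cn^\kappa\rho^{1+\alpha}\log n.$$

By (F3), there is a constant $b$ with

$$b_n=bn^{-\kappa}+O\big(n^{-\zeta}(\log n)^{1+\zeta}\big).\tag{A.12}$$

For FDH cost, Lemma A.1 and (A.6) give $b_n^c\le C(\log n/n)^{\kappa_c}$. Substitution in (A.11) proves (3.1).

For either FDH problem, take $s=n^{-1/N}$ in (A.4). A draw is feasible with objective at most $s$ with probability at most $C/n$. Hence, with probability at least $c$, there is no such draw. The appended point has objective at least $h(Z)$, which exceeds $s$ with probability tending to one. Since $A\ge c$, we obtain

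$$b_n^\theta\ge cn^{-\kappa},\qquad b_n^c\ge cn^{-\kappa_c}.$$

Together with (A.11), (A.12) and $\kappa_c<\zeta$, these bounds complete (ii).

*Covariance.* Let $S=\{Z_3,\dots,Z_n\}$, let $\widetilde Z$ be a new draw, and let $\omega=(z,w)$ be an independent random query. For either problem put

$$\delta(\omega)=\varepsilon(S\cup\{z\})-\varepsilon(S\cup\{z,\widetilde Z\})\ge0.$$

By Carathéodory's theorem, some optimum uses at most $d+1$ points. Deleting any other point leaves the value unchanged. Exchangeability therefore gives $P(\delta>0\mid\omega)\le(d+1)/(n-1)$, and Lemma A.1 yields

$$E[\delta\mid\omega]\le Cr(v_0)/n.\tag{A.13}$$

If $\delta>0$, then $\widetilde Z$ is active. Except with probability $Cn^{-4}$, it follows that

$$\delta\le Cr(v_0)\chi,\tag{A.14}$$

where $\chi$ is as in Lemma A.2 with $\tilde v=v(\widetilde Z)$.

Split $\delta=\delta_0+\delta_1$ according to whether $r(v_0)=\rho$ or $r(v_0)>\rho$. Put $\omega_i=(Z_i,W_i)$ for $i=1,2$. In each product below, bound the second factor by (A.14) and integrate over $\omega_2$ using (A.7). Then bound the first factor using (A.13) and (A.6). This gives

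$$\begin{aligned}
E[\delta_0(\omega_1)\delta_0(\omega_2)]&\le C\rho^N\rho/n+Cn^{-4},\\
E[\delta_1(\omega_1)\delta_1(\omega_2)]&\le C\rho^{N-1/4}\rho^{1+\alpha}/n+Cn^{-4}.
\end{aligned}$$

The left sides are the second moments of $E[\delta_i\mid S,\widetilde Z]$. Since $\alpha\ge1/2$ and $1/N\ge\kappa$,

$$E\Big[\big(E[\delta\mid S,\widetilde Z]\big)^2\Big]\le C\rho^{N+1}/n\le Cn^{-1}(\log n/n)^{1+\kappa}.\tag{A.15}$$

Now put $F(\omega;S)=\widehat A(z,w\mid S\cup\{z\})-A(z,w)$, and let $G(S)$ be its mean over $\omega$. By (A.2), adding $\widetilde Z$ changes $F$ by at most $C$ times the sum of the increments $\delta$ for the two problems. A replacement is an addition followed by a deletion, so (F2) and (A.15) give

$$\begin{aligned}
\operatorname{Cov}\big(F(\omega_1;S),F(\omega_2;S)\big)&=\operatorname{Var}G(S)\\
&\le2nE\big(G(S\cup\{\widetilde Z\})-G(S)\big)^2\le C(\log n/n)^{1+\kappa}.
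\end{aligned}$$

Finally, $\Delta_1=F(\omega_1;S\cup\{Z_2\})$. By (A.13) and (A.6), it differs from $F(\omega_1;S)$ by at most $Cn^{-1}(\log n/n)^\kappa$ in $L^1$. The same holds for $\Delta_2$. All these variables are bounded by 1 in absolute value, so (3.3) follows. ∎

**Remark A.1.** For DEA, the same argument shows that $n^\kappa\varepsilon_c$ converges in total variation at the queries in part (i). Since $\varepsilon_c>0$ almost surely, its limit has no mass at zero. The cost error therefore has exact order $n^{-2/(p+q+1)}$ in this model, rather than the order $n^{-2/(q+2)}$ used by SW.

### A.4 Proof of Theorem 3.2

Put $\beta_n=E\Delta_1$. Let $\bar A_k$ and $\bar\Delta_k$ denote averages over the first $k$ indices. By exchangeability, (3.2) and (3.3),

$$\operatorname{Var}\bar\Delta_k\le k^{-1}\operatorname{Var}\Delta_1+|\operatorname{Cov}(\Delta_1,\Delta_2)|=o(1/k).$$

In (3.4), the true scores cancel, up to $O(1/n)$ when $n$ is odd. Each of the three remaining averages of errors has variance $o(1/n)$. Hence $\operatorname{Var}\widehat B=o(1/n)$, whatever the number of splits.

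By (3.1),

$$E\widehat B=\frac{(\beta_{\lfloor n/2\rfloor}+\beta_{\lceil n/2\rceil})/2-\beta_n}{2^\kappa-1}=D_1n^{-\kappa}+O(R_n).$$

Set $\xi_n=E\widehat B-\beta_n=O(R_n)$. Then

$$\widehat\mu_k-\widehat B-\mu+\xi_n=(\bar A_k-\mu)+(\bar\Delta_k-\beta_n)-(\widehat B-E\widehat B).$$

The last two terms are $o_p(k^{-1/2})$, and the classical CLT proves (3.5). In the stated special cases, $\sqrt kR_n\to0$.

The sample variances of the $\widehat A_i$ and the $A_i$ differ by at most $Cn^{-1}\sum_i|\Delta_i|$. This tends to zero in probability by (3.2), proving the last assertion. ∎

### A.5 Proofs of Propositions 4.1–4.3

**Proposition 4.1.** Take $\Psi$ from Example 2.1, so that

$$\theta(z)=y^2/\sqrt{x_1x_2},\qquad\mathcal C_{\min}(y,w)=2y^2\sqrt{w_1w_2}.$$

For small $\eta>0$, let $Z$ be uniform on

$$\mathcal D=\Big\{z\in\mathbb R^3_+:\ \frac{x_1^2+x_2^2}{8}+\frac34-\eta\le y\le(x_1x_2)^{1/4}\Big\}.$$

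Independently, let the two input prices and the output price be uniform on the cube of side $\eta$ centered at $(1,4,1)$.

The upper bound on $y$ minus the lower bound is strongly concave, with maximum $\eta$ at $x=(1,1)$. Thus $\mathcal D$ is compact, has interior, and shrinks to $(1,1,1)$ as $\eta\to0$. It is strictly convex because its lower boundary is strictly convex and its upper boundary is strictly concave. The lower bound increases in $x$, so contracting inputs to the frontier stays in $\mathcal D$. Finally, $\theta$ is smooth with nonzero partial derivatives near $(1,1,1)$. Assumptions 2.1–2.9 and 3.1 of SW therefore hold.

As $\eta\to0$, $A\to4/5$ uniformly. Every convex combination of observed inputs tends to $(1,1)$, so all estimated scores tend to 1, uniformly over samples of every size. Consequently $\widehat B\to0$ uniformly. A sufficiently small fixed $\eta$ gives both inequalities. ∎

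**Proposition 4.2.** SW (3.24) has remainder $O(n^{-\zeta}(\log n)^{1+\zeta})$. This contradicts Theorem 3.1(ii), since $\kappa_c<\zeta$.

Let $p=2$ and $q=1$, so that $\kappa=1/3$ and $\kappa_c=2/5$. If $\sqrt n(\widehat\mu_n-\widehat B-\mu)$ were bounded in probability, (3.5) would give $\xi_n=O(n^{-1/2})$. With $e_n=\beta_n-D_1n^{-\kappa}$, the definition of $\xi_n$ would then give

$$n^\kappa e_n-(2n)^\kappa e_{2n}=(2^\kappa-1)n^\kappa\xi_{2n}=O(n^{-1/6}).$$

Sum along $n,2n,4n,\dots$ and use $n^\kappa e_n\to0$. The result is $e_n=O(n^{-1/2})$, contradicting $e_n\ge cn^{-2/5}$. ∎

**Proposition 4.3.** In Example 2.1, replace $y$ by $y_1+y_2+y_3$ in the definition of $\Psi$, and let $Y$ be uniform on a ball in $\mathbb R^3_{++}$. Smoothness, the optimal mixes and the curvature of the isoquants are preserved.

With probability at least $cn^{-1/3}$, the output vector of the first firm lies within $n^{-1/3}$ of the part of the sphere where all coordinates of the outward unit normal exceed $1/2$. The points of the ball dominating it then form a set of diameter $O(n^{-1/3})$, and hence of probability $O(1/n)$. With conditional probability at least $c$, no other observation has outputs in that set, and then $\widehat A_1=1$.

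The score $A_1$ depends only on the mix and prices, so it is independent of this event. Thus

$$E\Delta_1^2\ge cn^{-1/3}E(1-A_1)^2,$$

and the last expectation is positive. The bound (3.2) would instead give $O((\log n/n)^{2/5})$. ∎
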